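# Decoupled limbs keep admissible trajectory outcomes differentiable under Coulomb friction up to a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider decoupled limbs in point contact under spatial Coulomb friction, with one coefficient for both stick and slip. We show that outcomes of admissible (nondegenerate, non-Zeno) trajectories are continuously differentiable in the initial condition, even as the contact mode sequence varies, provided each friction coefficient is below an explicit inertial threshold $\mu_*$. Examples show that below $\mu_*$ no Hölder exponent can be guaranteed for the derivative. Between $\mu_*$ and the Painlevé value, none can be guaranteed for the outcome itself, even when trajectories are unique and vary continuously.

## 1 Introduction

Feet and fingertips need friction. Pace and Burden [PB16] proved that limbs decoupled through a body yield $C^1$ trajectory outcomes through simultaneous impacts, but their contacts are frictionless. They set friction aside for two reasons [PB16, Sec. 5.5]: they expect the flow to be discontinuous where stick gives way to slip, and friction can destroy existence and uniqueness.

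This paper determines how much friction their conclusion tolerates. The answer is a number $\mu_*$ computed from the inertia felt at the contact point. It is infinite for a point-mass foot. It never exceeds the coefficient $\mu_P$ at which Painlevé's paradox begins, and it can be an arbitrarily small fraction of $\mu_P$.

| Friction | Outcomes of admissible trajectories |
|---|---|
| $0<\mu<\mu_*$ | Always $C^1$ (Thm. 1). For each $\alpha>0$, some constant load makes them fail to be $C^{1,\alpha}$ (Thm. 2a). |
| $\mu_*<\mu<\mu_P$ | For each $\alpha>0$, some constant load makes them unique and continuous but not $\alpha$-Hölder (Thm. 2b). |

The difficulty is that a foot's slip velocity has two components, so friction is discontinuous on a set of codimension two. When a foot stops and immediately slips away again, neighboring trajectories can miss that set and turn sharply around it. They have no event time to differentiate, and the variational equation has nonintegrable coefficients.

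### 1.1 Organization

Sec. 2 gives the model and Sec. 3 the hypotheses. Sec. 4 states the differentiability theorem and the examples that limit it, and Sec. 5 discusses their scope. Complete proofs are in Secs. 6 and 7.

### 1.2 Relation to prior work

Without friction, orthogonal constraints give continuous outcomes [Bal00] that are piecewise differentiable along admissible trajectories [PB17], and decoupled limbs give $C^1$ outcomes [PB16]. Our decoupling hypothesis is that of [PB16], and our update for touchdowns follows theirs.

Saltation matrices [AG58] have been computed for frictional transitions of one contact [Kon+24]. They have recently been used to differentiate legged simulations, with numerical validation on a planar robot [ZLM26]. That calculus rests on transversal crossings of scalar guards, which does not describe the trajectories near a spatial slip reversal.

The polar form of the slip equation and its invariant rays are well known [BK95, AS18, CKH21], as is Painlevé's paradox [CV16]. Algebraic conditions like $\mu<\mu_*$ arise in uniqueness criteria for frictional contact [Ala93, CB99], and we claim no novelty for the inequality itself. Lemma 1 adapts Diliberto's treatment of planar variational equations [Dil50]. To our knowledge, Thms. 1 and 2 are new even for one limb.

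## 2 Mechanical systems subject to frictional unilateral constraints

A configuration $q\in\mathbb R^d$ is subject to constraints $a_j(q)\ge0$, $j=1,\dots,n$. The state is $x=(q,\dot q)$. Contact $j$ has velocity
$$z_j=(v_j,\dot a_j)=J_j(q)\dot q\in\mathbb R^2\times\mathbb R,$$
where $J_j$ has rank three and last row $Da_j$. We call $v_j$ the *slip velocity*. The dynamics are
$$M(q)\ddot q=f(q,\dot q)+\sum_j J_j(q)^\top\lambda_j. \tag{1}$$
The mass matrix $M$ is symmetric positive definite, the effort $f$ includes Coriolis terms, and $M,f,a_j,J_j$ are smooth.

We omit $j$ when discussing one contact. Each force $\lambda=(\lambda_T,\lambda_N)$ obeys Coulomb's law with a constant $\mu>0$:
$$\lambda_N\ge0,\quad a\lambda_N=0,\quad |\lambda_T|\le\mu\lambda_N,\quad \lambda_T=-\mu\lambda_N\frac{v}{|v|}\ \text{ if }v\ne0. \tag{2}$$
When $a_j=0$ and $\dot a_j<0$, an impulse in the range of $J_j^\top$ resets the contact velocity to
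$$z_j^+=\Delta_j(x^-), \tag{3}$$
where $\Delta_j$ is a given map with nonnegative last component.

**Definition 1 (trajectory).** A *trajectory* on $[0,T]$ is a left-continuous state path that satisfies the constraints, undergoes finitely many resets (3), is absolutely continuous between them, and satisfies (1)–(2) almost everywhere.

## 3 Assumptions

### 3.1 Decoupled limbs

**Assumption 1 (limbs decoupled through body [PB16]).** The configuration splits into a body $q_0$ and limbs $q_1,\dots,q_n$, with states $x_j=(q_j,\dot q_j)$, such that:

1. $M=\operatorname{diag}(M_j(q_j))_{j=0}^n$;
2. for $j\ge1$, $a_j$ depends only on $q_j$, both $z_j$ and $\Delta_j$ depend only on $x_j$, and $f_j$ depends only on $(x_0,x_j)$;
3. $f_0$ is a sum of smooth terms, each depending on $x_0$ and at most one other $x_j$.

Regard $J_j$ as acting on $\dot q_j$, and let the columns of $Z_j(q_j)$ be a smooth basis of its kernel. Contact forces and impulses do not act on the momenta $\pi_j=Z_j^\top M_j\dot q_j$. The variables $y=(q,\dot q_0,\pi_1,\dots,\pi_n)$ and $z_1,\dots,z_n$ are coordinates on the state space. In them, $y$ is continuous through resets and
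$$\dot y=G_0(y)+\sum_{j=1}^nG_j(y,z_j),\qquad \dot z_j=B_j(y,z_j)+W_j\lambda_j, \tag{4}$$
with $G_j,B_j$ smooth and $W_j=J_jM_j^{-1}J_j^\top$.

### 3.2 Subcritical friction

Split $W$ and the contact inertia $H=W^{-1}$ into tangential and normal blocks, and define
$$\mu_*(W)=\min_{|u|=1}\frac{u^\top H_{TT}u}{|u\cdot H_{TN}|},\qquad \mu_P(W)=\frac{W_{NN}}{|W_{TN}|}, \tag{5}$$
where a zero denominator gives $+\infty$. Since $H_{TT}W_{TN}=-W_{NN}H_{TN}$, taking $u$ parallel to $W_{TN}$ shows that $\mu_*\le\mu_P$.

**Assumption 2 (subcritical friction).** Along the trajectory under study, $\mu_j<\mu_*(W_j)$ whenever $a_j=0$.

To eliminate the normal force, put
$$N=-\frac{B_N}{W_{NN}},\qquad \sigma=\frac{\mu W_{TN}}{W_{NN}},\qquad b=B_T+NW_{TN},\qquad S=\mu NH_{TT}^{-1}.$$
Then $\ddot a=W_{NN}(\lambda_N+\sigma\cdot\lambda_T/\mu-N)$. Suppose $\mu<\mu_P$, that is, $|\sigma|<1$. Since $\ddot a=0$ almost everywhere on $\{a=0\}$,
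$$(1-|\sigma|)\lambda_N\le\max(N,0)\quad\text{almost everywhere.} \tag{6}$$

A limb with $a=\dot a=0$ stays in contact while $N>0$, because $\ddot a<0$ wherever $a>0$. During such contact, write $\lambda_T=-\mu N\xi$. Then $\lambda_N=N(1+\sigma\cdot\xi)$ and $\dot v=b-S\xi$. Thus (2) is equivalent to the *slip equation*
$$\dot v=b-E_p(v/|v|)\ \text{ if }v\ne0,\qquad \dot v\in b-K_p\ \text{ if }v=0, \tag{7}$$
where $p=(b,S,\sigma)$ and
$$E_p(u)=\frac{Su}{1-\sigma\cdot u},\qquad K_p=\{S\xi:|\xi|-\sigma\cdot\xi\le1\}.$$

The set $K_p$ is a solid ellipse containing $0$. Its boundary is parameterized by $E_p$, and its outward normal at $E_p(u)$ is $\nu_p(u)=S^{-1}(u-\sigma)$. Because $H_{TT}\sigma=-\mu H_{TN}$,
$$\mu<\mu_*\iff u\cdot\nu_p(u)>0\ \text{ for every unit vector }u. \tag{8}$$
We call such a parameter $p$ *subcritical*.

Finally, let $\Gamma(y)=|S^{-1}b|-\sigma\cdot S^{-1}b-1$, evaluated at $z=0$. It is negative, zero, or positive according as $b$ is inside, on the boundary of, or outside $K_p$.

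### 3.3 Admissible trajectories

**Definition 2 (contact modes).** A limb's *status* is:

- *flight* if $a>0$;
- *slip* if $a=\dot a=0$, $N>0$ and $v\ne0$;
- *stick* if $a=\dot a=0$, $N>0$, $v=0$ and $\Gamma<0$.

A *mode* is the submanifold of states in which every limb has a prescribed status.

**Definition 3 (admissible transitions).** The following transitions of a limb are *admissible*.

- **Stop.** A slipping limb reaches $v=0$ with $N>0$ and $\Gamma\ne0$.
- **Breakaway.** A stuck limb reaches $\Gamma=0$ with $N>0$ and $\dot\Gamma>0$.
- **Liftoff.** A slipping limb reaches $N=0$ with $v\ne0$ and $\dot N<0$.
- **Touchdown.** A limb in flight reaches $a=0$ with $\dot a<0$, the map $\Delta$ is $C^1$ nearby, and the post-impact state satisfies one of:
  1. $\dot a>0$;
  2. the last component of $\Delta$ vanishes identically nearby, and either $N<0$, or $N>0$ and $v\ne0$;
  3. $\Delta$ vanishes identically nearby, $N>0$, and $\Gamma\ne0$.

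The rates $\dot\Gamma$ and $\dot N$ are computed from (4), the latter with the limb's own contact force zero. If other limbs $i$ touch down at the same instant, the rate inequalities must hold for every choice of $z_i\in\{z_i^-,z_i^+\}$.

**Assumption 3 (admissible trajectory).** Finitely many *event times* in $(0,T)$ divide the trajectory into pieces that each lie in one mode. The first piece includes time $0$ and the last includes time $T$. At each event time, every limb either has the same status before, at, and after that time, or undergoes an admissible transition.

Any number of transitions, of any types, may coincide.

## 4 Differentiability through frictional contact

**Theorem 1 (differentiability below the threshold).** *Under Assumption 1, let $\bar x$ be a trajectory on $[0,T]$ satisfying Assumptions 2 and 3, and let $X$ be the mode containing $\bar x(0)$. There is a neighborhood $U\subset X$ of $\bar x(0)$ such that each $x\in U$ initializes exactly one trajectory $\phi(\cdot,x)$ on $[0,T]$. These trajectories satisfy Assumptions 2 and 3, and $\phi(T,\cdot)$ is continuously differentiable on $U$.*

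If all limbs start in flight, $X$ is open in the full state space.

**Remark 1 (proof sketch).** Condition (8) says that friction contracts area in the plane of slip velocities. As a foot comes to rest, the accumulated contraction is infinite. It removes every perturbation except a shift in time along the foot's own motion, and that shift passes through the stop on whichever side of $v=0$ a neighbor travels. Additivity in (4) then makes the contributions of different limbs independent of their order.

For the examples, take one limb $q_1\in\mathbb R^3$ with constant mass matrix $W^{-1}$, $J_1=I$, constant effort, and $a_1$ equal to the third coordinate. The body is a free particle. We call this system a *loaded foot*. It satisfies Assumption 1.

**Theorem 2 (limits of differentiability).** *Let $W$ be any symmetric positive definite $3\times3$ matrix, and let $\alpha\in(0,1]$.*

*(a) If $0<\mu<\mu_*(W)$, there is a loaded foot with an admissible trajectory $\bar x$ on $[0,2]$ such that $D\phi(2,\cdot)$ is not $\alpha$-Hölder on any neighborhood of $\bar x(0)$ in its mode.*

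*(b) If $\mu_*(W)<\mu<\mu_P(W)$, there is a loaded foot for which every state with $a=\dot a=0$ initializes a unique trajectory, depending continuously on that state. This foot has an admissible trajectory $\bar x$ on $[0,2]$ with*
$$\limsup_{x\to\bar x(0)}\frac{|\phi(2,x)-\bar x(2)|}{|x-\bar x(0)|^\alpha}=\infty,$$
*where $x$ ranges over the mode of $\bar x(0)$. In particular, the outcome is not differentiable.*

## 5 Discussion

### 5.1 Implications for optimization and learning

Thm. 1 supplies classical gradients for rigid frictional contact near admissible trajectories, without fixing the order of transitions. Equations (13)–(15) below give the update across an event.

Thm. 2(a) shows that these gradients need not be Lipschitz, as step-size rules often assume. Consider a point mass whose slip is reversed by a constant tangential force equal to $\rho>1$ times the friction limit. By Lemma 3, a lateral velocity perturbation of size $\zeta$ emerges with size comparable to
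$$\zeta^{(\rho+1)/(\rho-1)}.$$
Lipschitz continuity of the derivative therefore fails whenever $\rho>3$.

### 5.2 The threshold

If $W_{TN}=0$, as for a point-mass foot, Thm. 1 holds for every friction coefficient. Otherwise $\mu_*<\mu_P$ unless $W_{TN}$ is an eigenvector of $H_{TT}$. Indeed, at $u=W_{TN}/|W_{TN}|$ the quotient in (5) equals $\mu_P$, and its logarithmic derivative along the circle is $(u^\perp)^\top H_{TT}u/u^\top H_{TT}u$.

The gap can be large. Take $H_{TT}=\operatorname{diag}(1,\epsilon^2)$, $H_{TN}=(1,0)$ and $H_{NN}=2$, with $0<\epsilon\le1/\sqrt2$. Then
$$\mu_P=1,\qquad \mu_*=2\epsilon\sqrt{1-\epsilon^2}.$$
So differentiability can fail at arbitrarily small friction while Painlevé's paradox remains far away.

For $\mu>\mu_P$, a foot with $N>0$ sliding in the direction of $\sigma$ has no trajectory, since contact requires $N=(1-\sigma\cdot u)\lambda_N$.

### 5.3 Grazing stops

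The condition $\Gamma\ne0$ at a stop cannot be dropped. Let a point foot with unit friction limit slide along a line under the load $b=1+2t$, where a uniformly moving body supplies $t$. Start at $t=-1/2$ with $v=1/4+\zeta$. For small $\zeta$ and all $t>0$,
$$v(t)=t^2+\max(\zeta,0).$$
This is the familiar grazing-sliding singularity [dB+08].

### 5.4 Cases not covered

We make no claim at $\mu=\mu_*$. We also do not treat unequal static and kinetic coefficients, Zeno trajectories, or liftoff at zero slip velocity.

## 6 Appendix: Proof of Thm. 1 (differentiability below the threshold)

We use two standard facts [Fil88, §7]. A bounded, upper semicontinuous differential inclusion with nonempty compact convex values has solutions, which continue until they leave the domain. Uniform limits of its solutions are solutions. Both facts apply to (7).

Write $v=ru(\theta)$ with $u=(\cos\theta,\sin\theta)$. Let $\wedge$ denote the determinant of two planar vectors and a prime the derivative in $\theta$. Constants $C$ may change from line to line. Away from $v=0$, (7) reads
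$$\dot r=R(\theta):=u\cdot(b-E),\qquad r\dot\theta=\Omega(\theta):=u\wedge(b-E).$$
Differentiation gives $E'=S(u-\sigma)^\perp/(1-\sigma\cdot u)^2$, and hence
$$c:=u\wedge E'=\frac{\det S\;(u\cdot\nu)}{(1-\sigma\cdot u)^2},\qquad \Omega'=-R-c,\qquad R'=\Omega-u\cdot E'. \tag{9}$$

The Jacobian of (7) in $v$ is $A=-E'(u^\perp)^\top/r$, with trace $-c/r$. Near a subcritical parameter we therefore have
$$\|A\|\le C(-\operatorname{tr}A),\qquad -\operatorname{tr}A\ge\frac1{Cr}. \tag{10}$$

### 6.1 Planar variational equations

**Lemma 1 (only time shifts survive).** *Let $A$ be a locally integrable $2\times2$ matrix function on $[t_0,t_1)$ with $\|A\|\le C_0\kappa$, where $\kappa=-\operatorname{tr}A$. Suppose*
$$\dot g=Ag+f_g,\qquad \dot w=Aw+f_w,$$
*where $C_0^{-1}\le|g|\le C_0$, $\int|f_g|\le C_0$, and $f_w$ is integrable. Then*
$$\sup|w|\le C\Big(|w(t_0)|+\int|f_w|\Big),$$
*with $C$ depending only on $C_0$. If also $\int\kappa=\infty$, then $g\cdot w/|g|^2$ has a limit $\omega$ at $t_1$, and $w-\omega g\to0$.*

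*Proof.* Put $\ell=g\cdot w/|g|^2$ and $m=g\wedge w$. Then $w=\ell g+w_\perp$ with $w_\perp=mg^\perp/|g|^2$, and
$$\dot m=-\kappa m+f_g\wedge w+g\wedge f_w.$$
The terms of $\dot\ell$ that contain $A$ sum to $(Ag\cdot w_\perp+g\cdot Aw_\perp)/|g|^2$. Thus
$$|\dot\ell|\le C_1(\kappa|m|+|f_g||w|+|f_w|).$$
The function $V=|\ell|+(C_1+1)|m|$ is comparable to $|w|$ and satisfies
$$\dot V+\kappa|m|\le C(|f_g|V+|f_w|).$$
Grönwall's inequality bounds both $V$ and $\int\kappa|m|$. Hence $\ell$ and $m$ have finite variation and converge. If $\int\kappa=\infty$, the limit of $m$ must be zero. ∎

### 6.2 Stability of slip

**Lemma 2 (stability of slip).** *Let $p_*=(b_*,S_*,\sigma_*)$ be subcritical, let $K_*=K_{p_*}$, and let $L>0$. There are $\varepsilon,C>0$ and a set $\Sigma$ with the following properties. The set $\Sigma$ is a closed sector with apex $0$ if $b_*\in\partial K_*$, and is $\mathbb R^2$ otherwise.*

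*Let $p,\tilde p$ be $L$-Lipschitz parameter paths within $\varepsilon$ of $p_*$, on an interval $[t_0,t_1]$ of length at most one. Any corresponding solutions $v,\tilde v$ of (7) that start in $\Sigma$ satisfy*
$$\sup|\tilde v-v|\le C\Big(|\tilde v(t_0)-v(t_0)|+\int|\tilde p-p|\Big). \tag{11}$$
*Moreover:*

*(a) if $b_*\notin K_*$, then $v$ vanishes at most once;*

*(b) if $b_*\in\operatorname{int}K_*$, then $v(t)=0$ for $t\ge t_0+C|v(t_0)|$;*

*(c) if $b_*\in\partial K_*$, then at each $t>t_0$ either $v(t)\in\operatorname{int}\Sigma$, or $v(t)=0$ and $b(t)\in K_{p(t)}$.*

*Proof.* **Case (a).** There is a unit vector $e$ with $e\cdot(b-k)\ge1/C$ for all $p$ near $p_*$ and all $k\in K_p$. So $e\cdot v$ increases at a definite rate. This proves assertion (a), and shows that $v$ spends time at most $C\eta$ in the disk $|v|\le\eta$.

Choose a smooth nondecreasing function $\chi$ that is zero near $0$ and equals one on $[1,\infty)$. Set
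$$g_p^\eta(v)=b-\chi(r/\eta)E_p(u).$$
This field takes values in $b-K_p$, so it is bounded away from zero. Its Jacobian is
$$A^\eta=-\eta^{-1}D\chi(r/\eta)\,Eu^\top+\chi(r/\eta)A.$$
Since $u\cdot E>0$, (10) gives $\|A^\eta\|\le C(-\operatorname{tr}A^\eta)$ uniformly in $\eta$. Also $\|A^\eta\|\le C/\eta$ and $\|\partial_pg^\eta\|\le C$.

The residual $\varrho=\dot v-g_p^\eta(v)$ has $\int|\varrho|\le C\eta$, and so does the residual $\tilde\varrho$ of $\tilde v$. Interpolate linearly, with parameter $\vartheta\in[0,1]$, between the two initial values, parameter paths and residuals. Let $v^\vartheta$ solve
$$\dot v^\vartheta=g^\eta_{p^\vartheta}(v^\vartheta)+\varrho^\vartheta.$$
Then $v^0=v$ and $v^1=\tilde v$. Apply Lemma 1 with $g=g^\eta_{p^\vartheta}(v^\vartheta)$ and $w=\partial_\vartheta v^\vartheta$. The forcing terms are
$$f_g=A^\eta\varrho^\vartheta+\partial_pg^\eta\,\dot p^\vartheta,\qquad f_w=\partial_pg^\eta\,(\tilde p-p)+\tilde\varrho-\varrho,$$
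and $\int|f_g|\le C$ uniformly in $\eta$. Integrating in $\vartheta$ and letting $\eta\to0$ proves (11).

**An observation for the other two cases.** Suppose $b_*\in K_*$ and $p=p_*$. At a zero of $\Omega$ we have $b_*=E(u)+Ru$. Convexity gives $\nu(u)\cdot(b_*-E(u))\le0$. By (8), $R<0$ at that zero unless $b_*=E(u)$.

**Case (b).** At $p_*$, the observation and compactness give $k,\gamma>0$ with $R-k\Omega^2\le-2\gamma$ on the whole circle.

The function $\Omega$ has a zero: if $e$ is a unit eigenvector of $S_*$, its values at $u=\pm e$ are $\pm e\wedge b_*$. Hence $\int(|\Omega|+\eta)^{-1}d\theta\to\infty$ as $\eta\downarrow0$. Define a periodic function $\psi$ by
$$\psi'=-k\Omega+\frac{m_\eta}{|\Omega|+\eta},$$
where the constant $m_\eta$ makes the mean zero. Then $m_\eta\to0$, so $R+\psi'\Omega\le-\gamma$ for a small fixed $\eta$. For parameters near $p_*$, the function $V=re^{\psi(\theta)}$ therefore satisfies $\dot V\le-1/C$ wherever $v\ne0$. This proves assertion (b).

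A solution thus follows a classical differential equation until it reaches zero, and remains there afterwards. It is unique. It also depends continuously on its data, by classical theory before it reaches zero and by monotonicity of $V$ near zero.

Interpolate the initial values and parameter paths linearly. If $v^\vartheta(t)\ne0$, then $v^\vartheta\neq0$ on $[t_0,t]$. Lemma 1 applies there with $g=\dot v^\vartheta$, since $b$ stays away from $\partial K_p$. It bounds $|\partial_\vartheta v^\vartheta(t)|$ by the right side of (11). A continuous curve whose speed is bounded wherever the curve is nonzero is Lipschitz with that bound. This proves (11).

**Case (c).** Write $b_*=E_{p_*}(u_*)$ with $u_*=u(\theta_*)$, and let $\Sigma=\{ru(\theta):r\ge0,\ |\theta-\theta_*|\le\gamma\}$. We choose $\gamma$ small and then $\varepsilon$ small.

*Confinement.* By (9), $\Omega(\theta_*)=0$ and $\Omega'(\theta_*)<0$ at $p_*$. So the field points strictly into $\Sigma$ along both edges, for all $p$ near $p_*$. On the closed complementary arc, the observation gives $R-k\Omega^2<0$ for large $k$. Taking $\psi'=-k\Omega$ on that arc, we find that $re^\psi$ decreases along solutions outside $\Sigma$. A solution can therefore leave $\Sigma$ neither through an edge nor through the apex. Nor can it lie on an edge away from the apex at a time $t>t_0$, since it would have been outside just before.

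Suppose $v(t)=0$ with $t>t_0$ and $b(t)\notin K_{p(t)}$. Let $e$ be the outward unit normal at the point of $K_{p(t)}$ nearest $b(t)$. It is close to the direction of $\nu_{p_*}(u_*)$, so $e\cdot v\ge0$ on $\Sigma$ by (8). But $e\cdot v$ is strictly increasing near time $t$, so it was negative just before. This contradiction proves assertion (c).

*An adapted norm.* We construct norms $\|ru(\theta)\|_p=re^{\Psi_p(\theta)}$, smooth in $(p,\theta)$, whose gradient at each unit vector $u\in\Sigma$ is a positive multiple of $\nu_p(u)$.

The formula defines a smooth strictly convex norm if $\Psi_p$ is $\pi$-periodic and $1+\Psi_p'^2+\Psi_p''>0$. Its gradient is $e^{\Psi_p}(u+\Psi_p'u^\perp)$. On $\Sigma$ we therefore need
$$\Psi_p'=k_p:=\frac{u^\perp\cdot\nu_p}{u\cdot\nu_p}.$$
The angle of $\nu_p$ is $\theta+\arctan k_p$. It has positive derivative, because $\nu\wedge\nu'=(1-\sigma\cdot u)/\det S>0$. Hence $1+k_p^2+k_p'>0$.

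With $k,k'$ evaluated at $(p_*,\theta_*)$, the matrix
$$\begin{pmatrix}1&k\\k&1+2k^2+k'\end{pmatrix}$$
is thus positive definite. In the basis $(u_*,u_*^\perp)$ it defines a quadratic norm $re^{\Psi^0(\theta)}$, and $\Psi^0$ has first and second derivatives $k$ and $k'$ at $\theta_*$. Take a smooth cutoff $\chi_0$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Set
$$\Psi_p(\theta)=\Psi^0(\theta)+\chi_0\Big(\frac{\theta-\theta_*}{\gamma}\Big)\int_{\theta_*}^{\theta}\big(k_p-(\Psi^0)'\big)$$
for $|\theta-\theta_*|\le\pi/2$, and extend $\pi$-periodically. At $p_*$ the integral vanishes to third order at $\theta_*$, so the correction is $O(\gamma)$ in $C^2$. Convexity therefore holds for small $\gamma$ and $p$ near $p_*$.

*Monotonicity.* Call $F$ a friction value for $(v,p)$ if $F=E_p(v/|v|)$, or if $v=0$ and $F\in K_p$. Let $v\ne\tilde v$ in $\Sigma$ have friction values $F,\tilde F$ for the same $p$.

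The direction of the norm's gradient is an odd, orientation-preserving homeomorphism of the circle. Since $\tilde v-v=\tilde r\tilde u+r(-u)$, the gradient at $\tilde v-v$ is a nonnegative combination of $\nu_p(\tilde u)$ and $-\nu_p(u)$. If one velocity is zero, the corresponding term is absent. Each of these vectors has nonnegative inner product with $\tilde F-F$, by convexity of $K_p$. Hence
$$\nabla\|\cdot\|_p(\tilde v-v)\cdot(\tilde F-F)\ge0.$$

Every friction value for $(\tilde v,\tilde p)$ is within $C|\tilde p-p|$ of one for $(\tilde v,p)$. Along the two solutions it follows that, almost everywhere,
$$\frac d{dt}\|\tilde v-v\|_{p(t)}\le C\big(|\tilde v-v|+|\tilde p-p|\big).$$
Grönwall's inequality gives (11). ∎

### 6.3 Proof of the theorem

A map $F$ is *strictly differentiable* at $\bar x$ if, for some linear map $\mathcal L$,
$$F(\tilde x)-F(x)-\mathcal L(\tilde x-x)=o(|\tilde x-x|)\quad\text{as }x,\tilde x\to\bar x.$$
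This property is preserved by composition, and a map that has it throughout an open set is $C^1$.

**1. Reduction to one event time.** Within a mode, trajectories follow a smooth vector field. Contact persists by Sec. 3.2, and stick persists by Lemma 2(b).

It therefore suffices to treat a short window $[-h_0,h_0]$ around one event time, which we translate to $0$. Let $X^-$ and $X^+$ be the modes before and after it. We show that states in $X^-$ near $\bar x(-h_0)$ initialize unique trajectories satisfying Assumptions 2 and 3, and that the resulting map to $X^+$ is strictly differentiable at $\bar x(-h_0)$. Applying this conclusion to each nearby trajectory then proves the theorem.

**2. The law of each limb.** Let $y_*$ and $z_j^\pm$ be the values of $\bar x$ at $0^\pm$. Fix small neighborhoods of them in which the relevant strict inequalities of Defs. 2 and 3 and Assumption 2 persist, and in which Lemma 2 applies.

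By (6), $\dot y$ and $\dot z_j$ are bounded in these neighborhoods. By Sec. 3.2, a limb that does not touch down obeys one of two kinds of law:

- **(O)** An equation $\dot z_j=F_j(y,z_j)$ with $F_j$ Lipschitz. In flight $F_j=B_j$, and in stick $F_j=0$. For slip and liftoff, insert $\lambda=\max(N,0)(-\mu u,1)/(1-\sigma\cdot u)$ in (4).
- **(I)** For a stop or breakaway, $\dot a_j=0$ together with (7), where $p$ is a smooth function of $(y,v_j)$.

For liftoff, (6) makes $\lambda$ small, so $N$ is strictly decreasing whichever touchdowns have already occurred. The limb is in contact while $N>0$. Afterwards $\lambda=0$ and $\ddot a>0$.

A limb that touches down flies until a time $\tau_j$ and is reset. It then obeys (O) in touchdown cases 1 and 2, and (I) with $v_j(\tau_j^+)=0$ in case 3. It is not reset again: in case 1 it has $\dot a>0$, when $N<0$ it has $\ddot a>0$, and when $N>0$ it stays in contact.

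Take $h_0$ small and the initial state close to $\bar x(-h_0)$. The bounds on the rates and the continuity of the resets keep every trajectory in the chosen neighborhoods throughout the window. Every touchdown occurs inside the window, since each gap closes at nearly its nominal rate.

Conversely, solutions of these laws together with the equation for $y$ exist between resets by [Fil88]. The sign conditions just described show that they are trajectories.

These laws are stable. Let $z,\tilde z$ obey the same law on an interval $I=[t_0,t_1]$ of length at most $2h_0$. Let them be driven by paths $y,\tilde y$ in the chosen neighborhood that satisfy the bound on $\dot y$. For a breakaway, assume both slip velocities start in $\Sigma$. Then
$$\sup_I|\tilde z-z|\le C\Big(|\tilde z(t_0)-z(t_0)|+|I|\sup_I|\tilde y-y|\Big). \tag{12}$$
For (O) this is Grönwall's inequality. For (I) it follows from (11), after absorbing the term $C|I|\sup|\tilde v-v|$. The constant is independent of small $h_0$. Because the laws are autonomous, (12) also applies to time translates.

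**3. Lipschitz dependence.** Take two such trajectories with initial distance $\delta$, and put $D=\sup|\tilde y-y|$ over the window. Limbs that do not touch down satisfy $|\tilde z_j-z_j|\le C(\delta+D)$ by (12).

A limb that touches down satisfies the same bound until the earlier of $\tau_j$ and $\tilde\tau_j$. Integrating its normal velocity and using $\dot a_j\le-1/C$ gives
$$|\tilde\tau_j-\tau_j|\le C(\delta+h_0D).$$
Its two pre-impact states, and hence its two post-impact velocities, differ by at most $C(\delta+D)$. Apply (12) to $z_j(\tau_j+\cdot)$ and $\tilde z_j(\tilde\tau_j+\cdot)$, and then undo the translation. This gives $|\tilde z_j-z_j|\le C(\delta+D)$ except between the two touchdown times.

Integrating the first equation of (4) now yields $D\le C(\delta+h_0D)$. For small $h_0$, we conclude that $D$ and every $|\tilde\tau_j-\tau_j|$ are $O(\delta)$. So is $|\tilde z_j-z_j|$, except between $\tau_j$ and $\tilde\tau_j$. In particular, trajectories are unique.

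**4. Nearby trajectories are admissible.** Each touchdown and liftoff occurs once, by steps 2 and 3. Near a stop with $\Gamma>0$, the slip velocity vanishes at most once, by Lemma 2(a). Near a stop with $\Gamma<0$, it reaches zero and stays there, by Lemma 2(b). The same two statements cover touchdown case 3.

Near a breakaway, $\Gamma$ increases strictly through zero. The limb sticks until then. It slips afterwards, because Lemma 2(c) excludes $v=0$ when $\Gamma>0$.

All these transitions inherit the inequalities of Def. 3, and Assumption 2 persists. Moreover, for each fixed $h\in(0,h_0]$, sufficiently close trajectories lie in $X^+$ at all times near $h$.

**5. Variations before the event.** In a chart of $X^-$, take initial states $x^k\ne\tilde x^k$ tending to $\bar x(-h_0)$. Put $\delta_k=|\tilde x^k-x^k|$ and suppose $(\tilde x^k-x^k)/\delta_k\to e$.

At each $t<0$, the difference quotients of the trajectories converge to a solution $\hat x(t)=(\hat y(t),\hat z(t))$ of the variational equation along $\bar x$. This solution is linear in $e$ and is bounded by step 3. Its components have bounded derivatives, except possibly the slip velocities of stopping limbs. All other components therefore have limits at $0^-$, which we mark with a superscript $-$.

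For a stopping limb, $g=\dot{\bar v}_j$ and $w=\hat v_j$ satisfy the equations of Lemma 1 with bounded forcing. The vector $g$ is bounded away from zero because $\Gamma\ne0$. Since $|\bar v_j(t)|\le C|t|$, (10) gives $\int\kappa=\infty$. Hence there is a number $\omega_j$, linear in $e$, such that
$$\hat v_j(t)-\omega_j\dot{\bar v}_j(t)\to0\quad\text{as }t\uparrow0.$$

**6. Variations across the event.** Fix $h\in(0,h_0)$ and suppress the index $k$. Write $P\approx Q$ if $\lim_{h\downarrow0}\limsup_k|P-Q|=0$.

*Unchanged status, liftoff, and breakaway.* Under (O), the quotient $(\tilde z_j-z_j)/\delta$ has bounded derivative. Its value at $h$ is thus $\approx\hat z_j^-$. For a breakaway, both velocities vanish at $-h$, and (12) makes the quotient at $h$ of size $O(h)$.

*Stop.* By step 5,
$$\big(\tilde v_j(-h)-v_j(-h+\omega_j\delta)\big)/\delta\approx0.$$
Apply (12) on $[-h,h]$ to $\tilde z_j$ and $z_j(\cdot+\omega_j\delta)$. Their driving paths differ by $O(\delta)$, so $(\tilde z_j(h)-z_j(h+\omega_j\delta))/\delta\approx0$. Near time $h$ the trajectories converge to $\bar x$ in $C^1$, by step 4. Therefore
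$$\frac{\tilde z_j(h)-z_j(h)}\delta\approx\omega_j\dot{\bar z}_j(h). \tag{13}$$

*Touchdown.* Before impact, the limb state $x_j$ solves a smooth equation driven by the body state. So $(\tilde x_j-x_j)/\delta\approx\hat x_j^-$ from time $-h$ until the earlier touchdown. Both touchdown times tend to $0$, and transversality gives
$$\frac{\tilde\tau_j-\tau_j}\delta\approx\hat\tau_j:=-\frac{Da_j\,\hat q_j^-}{\dot a_j^-}.$$
The two post-impact velocities then satisfy
$$\frac{\tilde z_j(\tilde\tau_j^+)-z_j(\tau_j^+)}{\delta}\approx\hat\Delta_j:=D\Delta_j\big(\hat x_j^-+\hat\tau_j\dot{\bar x}_j(0^-)\big).$$
The quotient $(\tilde z_j(\tilde\tau_j+t)-z_j(\tau_j+t))/\delta$ changes by $O(h)$ over times $t=O(h)$. Under (O) this holds because its derivative is bounded. In case 3 it starts at zero and (12) applies. Undoing the translation gives
$$\frac{\tilde z_j(h)-z_j(h)}\delta\approx\hat\Delta_j-\hat\tau_j\dot{\bar z}_j(h). \tag{14}$$

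*The remaining coordinates.* Integrate the difference of the two equations for $y$ over $[-h,h]$. Each summand is $O(\delta)$, except that of a touchdown limb between $\tau_j$ and $\tilde\tau_j$. There it equals
$$\operatorname{sign}(\tilde\tau_j-\tau_j)\big(G_j(y_*,z_j^-)-G_j(y_*,z_j^+)\big)+o(1).$$
Consequently,
$$\frac{\tilde y(h)-y(h)}\delta\approx\hat y^-+\sum_{j\text{ touching down}}\hat\tau_j\big(G_j(y_*,z_j^-)-G_j(y_*,z_j^+)\big). \tag{15}$$

None of these expressions depends on the order of transitions. The full difference quotient at time $h$ is thus $\approx\mathcal L_he$, where $\mathcal L_h$ is linear and does not depend on the chosen sequences.

**7. Conclusion.** Let $\Phi_h$ be the derivative at $\bar x(h)$ of the smooth flow in $X^+$ from time $h$ to time $h_0$. Estimate (12) and the equation for $y$ bound $\Phi_h$ uniformly in $h$. For breakaway limbs, (12) applies because $\bar v_j(h)\in\operatorname{int}\Sigma$, by Lemma 2(c). Let $\Pi_h$ be the orthogonal projection onto $T_{\bar x(h)}X^+$.

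The difference quotients at $h_0$ are bounded, and the limit points of those at $h$ are tangent to $X^+$. By step 6, any limit point $P$ of the quotients at $h_0$ satisfies
$$|P-\Phi_h\Pi_h\mathcal L_he|\to0\quad\text{as }h\downarrow0.$$
Thus $\mathcal Le=\lim_{h\downarrow0}\Phi_h\Pi_h\mathcal L_he$ exists and is the only limit point. Every unit vector $e$ arises from some pair of sequences, so $\mathcal L$ is a pointwise limit of linear maps and is linear. Compactness of the unit sphere now gives strict differentiability. ∎

## 7 Appendix: Proof of Thm. 2 (limits of differentiability)

Choose the effort of the loaded foot so that $N=1$. This fixes $S$ and $\sigma$, with $|\sigma|<1$, and leaves $b\in\mathbb R^2$ arbitrary. A foot that starts in contact stays in contact, and its slip velocity solves (7) with constant parameters.

Call a zero of $\Omega$ *incoming* if $R<0$ there, and *outgoing* if $R>0$.

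**Lemma 3 (exponent of a reversal).** *Suppose $b\notin K_p$ and $\Omega$ has exactly one outgoing zero $\theta_+$. Let $\theta_-$ be an incoming zero joined to $\theta_+$ by an open arc free of zeros, and suppose $\Omega'(\theta_-)>0>\Omega'(\theta_+)$. Put $u_\pm=u(\theta_\pm)$, $s_\pm=|R(\theta_\pm)|$ and $c_\pm=c(\theta_\pm)$.*

*Then solutions of (7) are unique in forward time and depend continuously on their initial values. If $v_\zeta(0)$ has length $s_-$ and lies in that arc at angle $\zeta$ from $\theta_-$, then as $\zeta\downarrow0$,*
$$|u_+\wedge v_\zeta(2)|\asymp\zeta^\beta,\qquad \beta=\frac{1+c_+/s_+}{1-c_-/s_-}. \tag{16}$$

*Proof.* Since $b\notin K_p$, some linear function of $v$ increases strictly. So a solution vanishes at most once. Away from zero, use the time $\tau$ with $d\tau=dt/r$, in which $d\theta/d\tau=\Omega(\theta)$.

Suppose a solution leaves the origin. Its speed is bounded, so the departure corresponds to $\tau\to-\infty$. In that limit $\theta$ converges monotonically to a zero of $\Omega$, and $\dot v\to Ru\ne0$. This zero must be outgoing, so it is $\theta_+$. Because $\theta_+$ is attracting, $\theta\equiv\theta_+$. This proves uniqueness. Continuity follows from uniqueness and the Arzelà–Ascoli theorem.

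The solution $v_0$ travels along $u_-$, stops at time $1$, and reaches $s_+u_+$ at time $2$. For $\zeta>0$ we have $d\log r/d\theta=R/\Omega$. By (9), this function has simple poles at $\theta_\pm$ with residues $-\gamma_\pm$, where
$$\gamma_-=\frac{s_-}{s_--c_-}>0,\qquad \gamma_+=\frac{s_+}{s_++c_+}>0.$$
Hence $r|\theta-\theta_-|^{\gamma_-}|\theta-\theta_+|^{\gamma_+}$ is constant along each orbit, up to a factor bounded above and below independently of $\zeta$. Initially it is comparable to $\zeta^{\gamma_-}$. Since $v_\zeta(2)\to s_+u_+$, we obtain $|\theta(2)-\theta_+|\asymp\zeta^{\gamma_-/\gamma_+}$, which is (16). ∎

In both parts below, $\bar x$ is the trajectory with slip velocity $v_0$. It is admissible, since its only transition is a stop with $N>0$ and $\Gamma>0$.

### 7.1 Proof of part (a)

Let $b=\rho e$, where $e$ is a unit eigenvector of $S$. As $\rho\to\infty$, $\Omega/\rho\to u\wedge e$ in $C^1$. For large $\rho$, the only zeros are therefore $u_\pm=\pm e$, and Lemma 3 applies.

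Here $s_\pm=\rho+O(1)$, while $c_\pm$ are positive and independent of $\rho$. So $\beta>1$ and $\beta\to1$. Choose $\rho$ with $1<\beta<1+\alpha$.

By (16), the function $\zeta\mapsto u_+\wedge v_\zeta(2)$ has value and derivative zero at $\zeta=0$. An $\alpha$-Hölder derivative would make it $O(\zeta^{1+\alpha})$, contradicting (16). ∎

### 7.2 Proof of part (b)

We find a load with only one outgoing zero and with an arbitrarily slow incoming zero at which $c<0$.

**1. A load with no outgoing zero.** Since $\mu>\mu_*$, the open set $\mathcal N=\{\theta:c(\theta)<0\}$ is nonempty, and $\sigma\ne0$. Let $\theta_0$ minimize $\sigma\cdot u$ over its closure.

If $\theta_0$ belonged to $\mathcal N$, it would be a local minimum on the circle, so $u(\theta_0)=-\sigma/|\sigma|$. But $c>0$ in that direction, by (9). Hence $c(\theta_0)=0$.

Put $b_0=E(\theta_0)$ and $\xi(\theta)=S^{-1}E(\theta)$. The length $|\xi|=1/(1-\sigma\cdot u)$ increases with $\sigma\cdot u$. Suppose $\theta$ were an outgoing zero for $b_0$, so that $b_0=E(\theta)+Ru$ with $R>0$. Strict convexity of $K_p$ gives $u\cdot\nu(u)<0$, so $\theta\in\mathcal N$. Yet
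$$|\xi(\theta_0)|\ge u\cdot\xi(\theta_0)=|\xi(\theta)|+R\,u^\top S^{-1}u>|\xi(\theta)|,$$
contradicting minimality. Since $E$ is injective, every zero for $b_0$ other than $\theta_0$ is incoming.

**2. The zero $\theta_0$ is exactly double.** For $b=b_0$, (9) gives $\Omega(\theta_0)=\Omega'(\theta_0)=0$. Since $c(\theta_0)=0$ and $E'\neq0$, we have $E'(\theta_0)=\ell u(\theta_0)$ with $\ell\ne0$. Reflecting the plane if necessary, assume $\ell>0$.

Then $|\xi|'(\theta_0)=\ell\,u^\top S^{-1}u>0$. By minimality, $c\ge0$ just to the left of $\theta_0$, so $c'(\theta_0)\le0$. From (9),
$$R'(\theta_0)=-\ell<0,\qquad \Omega''(\theta_0)=\ell-c'(\theta_0)>0.$$
We can therefore choose a closed arc $I$ around $\theta_0$ such that, for every $b$ near $b_0$:

- $\Omega''>0$ and $R'<0$ on $I$;
- $\Omega>0$ at both ends of $I$;
- every zero outside $I$ is incoming.

**3. Choice of the load.** Fix $\theta_-\in\mathcal N$ close to $\theta_0$. For small $s\ge0$, set
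$$b=E(\theta_-)-s\,u(\theta_-).$$
Then $\Omega(\theta_-)=0$, $R(\theta_-)=-s$ and $\Omega'(\theta_-)=s-c_->0$. By step 2, $I$ contains exactly one other zero $\theta_+$. It lies to the left of $\theta_-$, has $\Omega'(\theta_+)<0$, and depends continuously on $s$.

At $s=0$ we have $R(\theta_+)>R(\theta_-)=0$. For small $s>0$, $\theta_+$ is thus the only outgoing zero, and $s_+$ is bounded away from zero. Also $b\notin K_p$, because
$$\nu(u_-)\cdot(b-E(u_-))=-s\,\nu(u_-)\cdot u_->0.$$

**4. The exponent.** Lemma 3 applies with $s_-=s$. It gives uniqueness, continuous dependence, and
$$\beta=\frac{1+c_+/s_+}{1+|c_-|/s}\longrightarrow0\quad\text{as }s\downarrow0.$$
Choose $s$ so that $\beta<\alpha$. By (16), initial states at distance $O(\zeta)$ from $\bar x(0)$ have outcomes at distance at least $\zeta^\beta/C$ from $\bar x(2)$. ∎

## References

[AG58] M. A. Aizerman and F. R. Gantmacher. Determination of stability by linear approximation of a periodic solution of a system of differential equations with discontinuous right-hand sides. *Q. J. Mech. Appl. Math.* 11, 1958.

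[Ala93] P. Alart. Critères d'injectivité et de surjectivité pour certaines applications de $\mathbb R^n$ dans lui-même; application à la mécanique du contact. *RAIRO Modél. Math. Anal. Numér.* 27, 1993.

[AS18] M. Antali and G. Stépán. Sliding and crossing dynamics in extended Filippov systems. *SIAM J. Appl. Dyn. Syst.* 17, 2018.

[Bal00] P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.* 154, 2000.

[BK95] V. Bhatt and J. Koechling. Three-dimensional frictional rigid-body impact. *J. Appl. Mech.* 62, 1995.

[CB99] H. Cho and J. R. Barber. Stability of the three-dimensional Coulomb friction law. *Proc. R. Soc. Lond. A* 455, 1999.

[CKH21] N. Cheesman, K. U. Kristiansen, and S. J. Hogan. Regularisation of isolated codimension-2 discontinuity sets. arXiv:2105.12622.

[CV16] A. R. Champneys and P. L. Várkonyi. The Painlevé paradox in contact mechanics. arXiv:1601.03545.

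[dB+08] M. di Bernardo, C. J. Budd, A. R. Champneys, and P. Kowalczyk. *Piecewise-smooth Dynamical Systems.* Springer, 2008.

[Dil50] S. P. Diliberto. On systems of ordinary differential equations. In *Contributions to the Theory of Nonlinear Oscillations.* Princeton, 1950.

[Fil88] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.

[Kon+24] N. J. Kong, J. J. Payne, J. Zhu, and A. M. Johnson. Saltation matrices: the essential tool for linearizing hybrid dynamical systems. *Proc. IEEE* 112, 2024.

[PB16] A. M. Pace and S. A. Burden. Decoupled limbs yield differentiable trajectory outcomes through intermittent contact in locomotion and manipulation. arXiv:1609.04056.

[PB17] A. M. Pace and S. A. Burden. Piecewise-differentiable trajectory outcomes in mechanical systems subject to unilateral constraints. *HSCC*, 2017. arXiv:1610.05645.

[ZLM26] X. Zhang, X. Liu, and G. Mao. DiffTau: gradients through hard-contact events via saltation matrices for both actor and critic. arXiv:2612.40433.
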